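# Stabilized SQP Methods on Subspaces of a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uihlein and Wollner proved that the stabilized SQP method converges quadratically in Hilbert spaces when the constraint has a Fredholm derivative. We study the method for equality constraints after restriction to a trial space, with neither a constraint qualification nor a discrete inf-sup condition. The discretized problem may then have no feasible point near the solution. With a simple stopping test, the method nevertheless reaches the approximation accuracy $\eta$ of the trial space within $O(\log\log(1/\eta))$ steps. Among derivatives with closed range, accuracy $O(\eta)$ holds on all trial spaces if and only if the kernel or the range is finite-dimensional. Otherwise, the sharp worst-case accuracy is $\eta\sqrt{\log(1/\eta)}$. A constant stabilization parameter attains it, and the quadratically convergent parameter rule does not.

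## 1. Introduction

Optimal control, eigenvalue and incompressible flow problems lead to programs of the form

$$\min\ f(x)\quad\text{s.t.}\quad G(x)=0,\tag{P}$$

where $f\colon X\to\mathbb R$, $G\colon X\to Y$, and $X,Y$ are Hilbert spaces. In any computation, $x$ is confined to a trial space $V\subseteq X$.

Wright's stabilized sequential quadratic programming (SQP) method [1] is designed for solutions $x_*$ at which $G'(x_*)$ is not surjective. Its finite-dimensional theory was developed by Hager [2], Fernández and Solodov [3], and Izmailov and Solodov [4], with recent extensions in [5,6]. Uihlein and Wollner [7] obtained quadratic convergence in Hilbert spaces when $G'(x_*)$ is Fredholm. Yamakawa [8] treated Banach spaces under the strict Robinson condition.

These results concern the undiscretized problem. The usual passage to discretizations is a mesh-independence principle [9,10], which needs uniformly stable discrete problems with solutions close to $x_*$. For a degenerate problem, such solutions need not exist. In Section 6, a standard finite element discretization of the model problem of [7] has no feasible point near $x_*$, however fine the mesh.

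We ask what the method computes in this situation, and what part the Fredholm property plays. Before discretization, closed range turns out to be enough. After discretization, the dimension of the kernel $N$ of $G'(x_*)$ matters. The relevant quantity is the norm $\beta(V)$ of the commutator of the orthogonal projections onto $V$ and $N$. We prove the following.

- If $\beta(V)$ and the best approximation error are at most $\varepsilon$, the method converges quadratically down to the level $\varepsilon$, with constants independent of $V$. A test that does not involve $\varepsilon$ stops it with error $O(\varepsilon)$ (Theorem 4.1). In the Fredholm case, this covers every trial space that approximates $x_*$ and $N$.
- On an arbitrary space that approximates the undiscretized iterates to within $\eta$, a constant parameter gives the error
$$O\big(\eta\,\omega(\beta(V),\eta)\big),\qquad \omega(b,\eta):=1+\min\Big\{b\log\tfrac1\eta,\ \sqrt{\log\tfrac1\eta}\Big\}$$
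(Theorem 5.1).
- If kernel and range are both infinite-dimensional, no choice of parameters and no stopping rule improves this bound. Reaching $\eta\sqrt{\log(1/\eta)}$ can take logarithmically many steps, and the quadratically convergent rule can be limited to $\eta^{4/5}$ (Theorem 5.2).

Two earlier results are closest to ours. Zeng [11] showed that a rank-truncated Newton method recovers a nonisolated zero from perturbed data to the accuracy of the data. That result is finite-dimensional and uses the rank of the exact Jacobian. Falk and King [12] avoided divergence-free trial functions for the Stokes equations by penalization and extrapolation. Convergence of the iterated penalty method to the *discrete* solution, which need not be useful here, is studied in [13].

Several of our tools are classical. Lemma 3.2 adapts saddle point estimates [17] and the coercivity lemma of [2,7]. The spectral filters of Section 5 are those of iterated Tikhonov regularization [14]. The splitting of $V$ comes from the theory of two projections [15], and the counterexample is modeled on spectral pollution [16]. We treat equality constraints, as in both applications of [7]. The cone constraints also admitted there are not covered.

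### Structure of the paper

Section 2 fixes the assumptions, and Section 3 analyzes one discretized step. Quadratic convergence down to the discretization level is proved in Section 4. Section 5 contains the upper and lower bounds for arbitrary subspaces. Sections 6 and 7 apply the results to an eigenvalue constraint and to the Stokes equations.

## 2. Assumptions and notation

The real Hilbert spaces $X$ and $Y$ are identified with their duals. We write $\mathcal N$ and $\mathcal R$ for kernel and range. For $z=(x,\lambda)$, we set $\|z\|=\|x\|+\|\lambda\|$. The Lagrangian is $\mathcal L(z)=f(x)+(\lambda,G(x))$, and its primes denote derivatives in $x$.

**Assumption 2.1.** The point $z_*=(x_*,\lambda_*)$ has the following properties.

- **(A1)** $f$ and $G$ have Lipschitz continuous second derivatives near $x_*$.
- **(A2)** $G(x_*)=0$, $\mathcal L'(z_*)=0$, and $B:=G'(x_*)$ has closed range.
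- **(A3)** With $Q:=\mathcal L''(z_*)$ and $N:=\mathcal N(B)$, there is $\alpha>0$ such that $(Qv,v)\ge\alpha\|v\|^2$ for all $v\in N$.

By (A2), we can fix $\tau>0$ with $\|Bv\|\ge\tau\|v\|$ on $N^\perp$. Let $V\subseteq X$ and $W\subseteq Y$ be closed subspaces, and let $P$, $\Pi$, $P_N$ be the orthogonal projections onto $V$, $W$, $N$. The discretized problem is to minimize $f$ over $V$ subject to $\Pi G(x)=0$. Put

$$\beta(V):=\|PP_N-P_NP\|=\|(I-P)P_NP\|=\sup_{v\in V,\ \|v\|\le1}\operatorname{dist}(P_Nv,V).$$

**Definition 2.2.** The pair $(V,W)$ is an *$\varepsilon$-discretization* if

- **(D1)** $\|(I-\Pi)Bv\|\le\frac\tau4\|v\|$ for all $v\in V$,
- **(D2)** $\beta(V)+\operatorname{dist}(x_*,V)+\operatorname{dist}(\lambda_*,W)\le\varepsilon$.

Unlike an inf-sup condition, (D1) is preserved when $W$ is enlarged. It always holds for $W=Y$. The pair $(X,Y)$ is a $0$-discretization.

Throughout, $c$ and the constants in $O(\cdot)$ are positive and independent of the subspaces and of the iteration index.

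**Lemma 2.3.** *In each of the following cases there is a compact operator $K$, independent of $V$, with $\beta(V)\le\|(I-P)K\|$.*

1. *$\dim N<\infty$. Here $K=P_N$.*
2. *$\dim\mathcal R(B)<\infty$. Here $K=I-P_N$.*
3. *$X=X_1\times X_2$, $V=V_1\times V_2$, and $B(u,q)=B_1u+B_2q$ with $B_1$ Fredholm and $B_2$ compact.*

*Proof.* The first two cases follow from the definition. In the third, let $B_0(u,q)=B_1u$. Both $B$ and $B_0$ have closed range. The projections onto their kernels are therefore Riesz integrals of the resolvents of $B^*B$ and $B_0^*B_0$ over a common small circle. Since $B^*B-B_0^*B_0$ is compact, the resolvent identity shows that these projections differ by a compact operator. As $\mathcal N(B_0)=\mathcal N(B_1)\times X_2$, the operator $P_N$ is a compact perturbation of the projection onto $\{0\}\times X_2$. That projection commutes with $P$. ∎

In these cases, $\beta(V)\to0$ whenever $P\to I$ strongly. The first case includes all Fredholm constraints. The third describes control problems with a Fredholm state operator and a compactly acting control.

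## 3. The discretized subproblem

Given $z=(x,\lambda)\in V\times W$ and $\rho>0$, the stabilized subproblem is

$$\min_{d\in V}\max_{\mu\in W}\ (\mathcal L'(z),d)+\tfrac12(\mathcal L''(z)d,d)+(\mu,G(x)+G'(x)d)-\tfrac\rho2\|\mu\|^2 .$$

Its optimality system reads

$$P\big(\mathcal L''(z)d+G'(x)^*\mu\big)=-P\mathcal L'(z),\qquad \Pi G'(x)d-\rho\mu=-\Pi G(x),\tag{3.1}$$

and the next iterate is $z^+=z+(d,\mu)$. Eliminating $\mu$ leaves a linear system on $V$, also when $W=Y$. The discrete residual is

$$r(z):=\|P\mathcal L'(z)\|+\|\Pi G(x)\|.$$

By (A1) and (A2), $r(z)\le c\|z-z_*\|$ near $z_*$.

> **Algorithm 1.** Choose $\sigma>0$ and $z_0\in V\times W$. For $k=0,1,2,\dots$:
> 1. Set $r_k=r(z_k)$. If $r_k=0$, return $x_k$.
> 2. Compute $z_{k+1}$ from (3.1) with $z=z_k$ and $\rho=\sigma r_k$.
> 3. If $\|\lambda_{k+1}-\lambda_k\|>\sqrt{r_k}$, return $x_{k+1}$.

Step 3 is the only addition to the standard method.

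The discrete operator $\Pi B|_V$ can have arbitrarily small nonzero singular values. We first show that it is close to an operator that does not.

**Lemma 3.1.** *Assume (A2) and (D1). There is an orthogonal decomposition $V=V^0\oplus V^1$ such that*

$$\|(I-P_N)v\|\le\sqrt2\,\beta(V)\|v\|\ \text{ on }V^0,\qquad \|\Pi Bv\|\ge\tfrac\tau3\|v\|\ \text{ on }V^1 .\tag{3.2}$$

*Proof.* The operator $S=P(I-P_N)|_V$ satisfies $0\le S\le I$ and

$$S-S^2=PP_N(I-P)P_N|_V.$$

Hence $t(1-t)\le\beta(V)^2$ on its spectrum. Let $V^0$ and $V^1$ be the spectral subspaces for $[0,\frac12]$ and $(\frac12,1]$. On $V^0$, we get $S\le2\beta(V)^2$. Since $(Sv,v)=\|(I-P_N)v\|^2$, this proves the first bound. On $V^1$, we have $\|Bv\|\ge\tau\|v\|/\sqrt2$, and (D1) gives the second. ∎

Write $v=v^0+v^1$ accordingly, and define $\tilde B\colon V\to W$ by $\tilde Bv=\Pi Bv^1$. Its range $W^1$ is closed. Let $W^0=W\ominus W^1$, and split $\mu=\mu^0+\mu^1$ in the same way. Then

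$$\|\tilde B-\Pi B|_V\|\le c\,\beta(V),\qquad \tilde B^*\mu^0=0,\qquad \|\tilde B^*\mu\|\ge\tfrac\tau3\|\mu^1\|.\tag{3.3}$$

The operator $\tilde B$ is used only in the analysis.

**Lemma 3.2.** *Assume (A1)–(A3). There are $\bar\delta,\bar\rho,\bar\alpha>0$ such that, for every $\varepsilon$-discretization with $\varepsilon\le\bar\delta$, all $(v,\mu)\in V\times W$ and all $z$ with $\|z-z_*\|\le\bar\delta$,*

$$\|v\|+\|\mu^1\|\le c\big(\|PQv+\tilde B^*\mu\|+\|\tilde Bv\|\big),\tag{3.4}$$

$$(\mathcal L''(z)v,v)+\bar\rho^{-1}\|\Pi G'(x)v\|^2\ge\bar\alpha\|v\|^2 .\tag{3.5}$$

*If in addition $z\in V\times W$, then*

$$\|x-x_*\|\le c\,(r(z)+\varepsilon),\qquad \|(\Pi G(x))^0\|\le c\,(r(z)^2+\varepsilon).\tag{3.6}$$

*Proof.* For small $\bar\delta$, (A3) and (3.2) give $(Qv^0,v^0)\ge\frac\alpha2\|v^0\|^2$. Moreover, $\|v^1\|\le\frac3\tau\|\tilde Bv\|$. Testing $g=PQv+\tilde B^*\mu$ with $v^0$ yields $\frac\alpha2\|v^0\|\le\|g\|+\|Q\|\|v^1\|$. By (3.3), $\frac\tau3\|\mu^1\|\le\|g\|+\|Q\|\|v\|$. This proves (3.4).

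Young's inequality gives $(Qv,v)\ge\frac\alpha4\|v^0\|^2-c\|v^1\|^2$. We can thus fix $\bar\rho$ with

$$(Qv,v)+\bar\rho^{-1}\|\tilde Bv\|^2\ge\tfrac\alpha4\|v\|^2.$$

The operators in (3.5) differ from $Q$ and $\tilde B$ by $O(\bar\delta)$. After decreasing $\bar\delta$, we obtain (3.5) with $\bar\alpha=\alpha/8$.

Finally, let $v=P(x-x_*)$ and $\mu=\Pi(\lambda-\lambda_*)$. Taylor expansion, (D2) and (3.3) give

$$P\mathcal L'(z)=PQv+\tilde B^*\mu+O(\varepsilon+\bar\delta\|x-x_*\|),\qquad \Pi G(x)=\tilde Bv+O(\varepsilon+\|x-x_*\|^2).$$

By (3.4), $\|x-x_*\|\le c(r(z)+\varepsilon)+c\bar\delta\|x-x_*\|$, and the last term can be absorbed. The second claim in (3.6) follows from $(\tilde Bv)^0=0$. ∎

By (3.5), the subproblem is strongly convex after elimination of $\mu$ whenever $\rho\le\bar\rho$. Its unique solution is then the unique solution of (3.1).

**Lemma 3.3.** *Assume (A1)–(A3) and fix $\sigma>0$. There is $\delta_1>0$ with the following property. Let $(V,W)$ be an $\varepsilon$-discretization with $\varepsilon\le\delta_1$. Let $z\in V\times W$ satisfy $\|z-z_*\|\le\delta_1$, and put $r=r(z)$. If $0<\rho\le\bar\rho/3$ and $\rho\ge\sigma r$, then*

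$$\|d\|\le c\,(r+\varepsilon\|\mu\|),\qquad \|\mu\|\le c\min\{1,\ r+\varepsilon/\rho\},\tag{3.7}$$

$$r(z^+)\le\rho\|\mu\|+c\|d\|(\|d\|+\|\mu\|),\tag{3.8}$$

$$r(z^+)+\|x^+-x_*\|\le c\,(\rho r+\varepsilon).\tag{3.9}$$

*The constants may depend on $\sigma$, but not on $\rho$.*

*Proof.* Let $D=\Pi G'(x)|_V$. By (3.3) and (3.6), $\|D-\tilde B\|\le c(r+\varepsilon)$.

Test the first equation of (3.1) with $d$, and insert the second. Using (3.5) and $\|Dd\|^2\le2\rho^2\|\mu\|^2+2r^2$, we find

$$\bar\alpha\|d\|^2+\tfrac\rho3\|\mu\|^2\le r\|d\|+r\|\mu\|+2r^2/\bar\rho .$$

Young's inequality gives $\rho\|\mu\|\le cr$, and hence $\|\mu\|\le c$.

Next, replace $\mathcal L''(z)$ by $Q$ and $D$ by $\tilde B$ in (3.1), moving the differences and $\rho\mu$ to the right-hand side. Then (3.4) yields

$$\|d\|+\|\mu^1\|\le cr+c\delta_1\|d\|+c(r+\varepsilon)\|\mu\|.$$

For small $\delta_1$, we conclude that

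$$\|d\|+\|\mu^1\|\le c(r+\varepsilon\|\mu\|)\le c(r+\varepsilon).\tag{3.10}$$

The $W^0$-component of the second equation in (3.1) is

$$\rho\mu^0=(\Pi G(x))^0+((D-\tilde B)d)^0.$$

Its norm is at most $c(r^2+\varepsilon)$ by (3.6) and (3.10). Since $r\le\rho/\sigma$, this completes the proof of (3.7).

Taylor expansion and (3.1) give $P\mathcal L'(z^+)=O(\|d\|^2+\|d\|\|\mu\|)$ and $\Pi G(x^+)=\rho\mu+O(\|d\|^2)$, which is (3.8). By (3.7) and $r\le\rho/\sigma$,

$$(\rho+r+\varepsilon)\|\mu\|+\|d\|^2+\|d\|\|\mu\|\le c(\rho r+\varepsilon).\tag{3.11}$$

This bounds $r(z^+)$.

We cannot apply (3.6) at $z^+$, because $\mu^0$ need not be small. We apply it at $\hat z=(x^+,\lambda+\mu^1)$, which lies within $c\delta_1$ of $z_*$ by (3.10). Since $\tilde B^*\mu^0=0$ and $\|x^+-x_*\|\le c(r+\varepsilon)$,

$$r(\hat z)\le r(z^+)+\|PG'(x^+)^*\mu^0\|\le r(z^+)+c(r+\varepsilon)\|\mu\|.$$

Now (3.11) and (3.6) give (3.9). ∎

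## 4. Local convergence

**Theorem 4.1.** *Assume (A1)–(A3) and fix $\sigma>0$. There are $\delta,C>0$ such that the following hold for every $\varepsilon$-discretization with $\varepsilon\le\delta$ and every $z_0\in V\times W$ with $\|z_0-z_*\|\le\delta$.*

- **(T1)** *Algorithm 1 is well defined, and every step satisfies*
$$r(z_{k+1})+\|x_{k+1}-x_*\|\le C(r_k^2+\varepsilon).$$
- **(T2)** *If the algorithm stops, it returns a point within $C\varepsilon$ of $x_*$. Otherwise, $z_k$ converges to a KKT point of the discretized problem whose primal part is within $C\varepsilon$ of $x_*$.*
- **(T3)** *If $\varepsilon>0$, every computed iterate with $k\ge1+\log_2\log(1/\varepsilon)$ satisfies $r(z_k)+\|x_k-x_*\|\le C\varepsilon$.*

For $(V,W)=(X,Y)$, the theorem gives quadratic convergence under the closed range assumption alone. For Fredholm $B$ and $W=Y$, Lemma 2.3 allows the choice

$$\varepsilon=\operatorname{dist}(x_*,V)+\sup_{v\in N,\ \|v\|\le1}\operatorname{dist}(v,V).$$

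Thus $V$ only has to approximate finitely many fixed vectors.

*Proof.*

**Part 1: Containment of the iterates.** Choose $\delta_2\le\delta_1$ so small that $r\le1$ and $\sigma r\le\bar\rho/3$ on the ball of radius $\delta_2$ about $z_*$. Let $\delta\le\delta_2$.

Suppose that $z_k$ lies in this ball and that step $k$ does not stop the algorithm. Then $\|\mu\|\le\sqrt{r_k}$, and (3.7) gives $\|d\|\le c(\sqrt{r_k}+\varepsilon)\sqrt{r_k}$. By (3.8), after decreasing $\delta_2$,

$$r_{k+1}\le c(\sqrt{r_k}+\varepsilon)\,r_k\le\tfrac14r_k,\qquad \|z_{k+1}-z_k\|\le c\sqrt{r_k}.\tag{4.1}$$

The lengths of such steps sum to at most $c\sqrt{r_0}\le c\sqrt\delta$. For small $\delta$, induction shows that every point from which a step is taken lies in the ball. Lemma 3.3 therefore applies to each step, and (3.9) gives (T1).

**Part 2: Proof of (T2).** If $r_k=0$, the claim follows from (3.6). If Step 3 stops the algorithm, (3.7) gives

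$$\sqrt{r_k}<c\,(r_k+\varepsilon/r_k).$$

For small $\delta_2$, the term $cr_k$ can be absorbed. Hence $r_k^2\le r_k^{3/2}\le c\varepsilon$, and (T1) bounds the error of $x_{k+1}$.

If the algorithm never stops, (4.1) shows that $(z_k)$ converges and $r_k\to0$. We apply (3.6) to the limit.

**Part 3: Proof of (T3).** Let $C_1\ge1$ be the constant in (T1), and decrease $\delta$ so that $2C_1r_0\le e^{-1}$. As long as $r_j^2>\varepsilon$, we have $2C_1r_{j+1}\le(2C_1r_j)^2$, and therefore $r_{j+1}\le\exp(-2^{j+1})$. The residuals also decrease by (4.1). It follows that $r_j^2\le\varepsilon$ at every executed step with $j\ge\log_2\log(1/\varepsilon)$. One more application of (T1) finishes the proof. ∎

## 5. Error estimates on arbitrary subspaces

In this section, $W=Y$ and $\beta(V)$ need not be small. As in the classical mesh-independence principle [9], we measure how well $V$ approximates the undiscretized iterates.

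**Theorem 5.1.** *Assume (A1)–(A3). For every sufficiently small $\rho>0$, there are $\delta,C>0$ with the following property. If $\|z_0-z_*\|\le\delta$, the iteration (3.1) on $X\times Y$ with constant parameter $\rho$ generates a sequence $(z_k)$ with $x_k\to x_*$.*

*Let $V$ be any closed subspace and suppose that*

$$\sup_{k\ge0}\operatorname{dist}(x_k,V)\le\eta,\qquad 0<\eta\le\delta.$$

*Then the iterates $z_k^V$ on $V\times Y$, started at $(Px_0,\lambda_0)$ with the same $\rho$, are defined for $k\le\eta^{-1/3}$ and satisfy*

$$\|x_k^V-x_*\|\le C2^{-k}+C\eta\big(1+\min\{\beta(V)k,\sqrt k\}\big).\tag{5.1}$$

*In particular, $k=\lceil\log_2(1/\eta)\rceil$ gives the error $O\big(\eta\,\omega(\beta(V),\eta)\big)$.*

The set $\{x_k\}\cup\{x_*\}$ is compact and independent of $V$. Its distance from $V$ therefore tends to zero whenever $P\to I$ strongly.

*Proof.*

**Part 1: The undiscretized sequence.** Apply Lemma 3.3 on $(X,Y)$ with $\sigma=1$ and $\varepsilon=0$. Fix $\rho\le\bar\rho/3$ so small that $c\rho\le\frac12$ in (3.9). From now on, constants may depend on $\rho$.

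For small $\delta$, we have $r(z_0)\le\rho$. Induction gives $r(z_{k+1})\le r(z_k)/2$ and $\|z_{k+1}-z_k\|\le cr(z_k)$. By (3.6), the sequence converges to a KKT point $z_\infty=(x_*,\lambda_\infty)$, and

$$\|z_k-z_\infty\|\le c\delta2^{-k}.$$

**Part 2: The linearized recursion.** Put $A=\mathcal L''(z_\infty)$, $D=B|_V$ and $M=PA|_V+\rho^{-1}D^*D$. Applying (3.5) on $(X,Y)$, we get

$$(Mv,v)\ge\bar\alpha\|v\|^2+\tfrac2{3\rho}\|Dv\|^2\qquad(v\in V).$$

Hence $F=\rho^{-1/2}DM^{-1/2}$ satisfies $\|F\|^2\le\frac32$, and $R=I-FF^*$ satisfies $\|R\|\le1$. The spectral theorem gives

$$\|F^*R^n\|^2=\max_{t\in\operatorname{spec}(FF^*)}t(1-t)^{2n}\le\frac2{n+1}.\tag{5.2}$$

This bound improves when $\beta=\beta(V)$ is small. Let $\tilde F=\rho^{-1/2}\tilde BM^{-1/2}$. By (3.3), $\|F-\tilde F\|\le c\beta$, and $\operatorname{spec}(\tilde F\tilde F^*)\subseteq\{0\}\cup[\gamma^2,\infty)$ for some $\gamma\in(0,1]$ independent of $V$. The spectra of the self-adjoint operators

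$$\begin{pmatrix}0&F\\F^*&0\end{pmatrix},\qquad\begin{pmatrix}0&\tilde F\\\tilde F^*&0\end{pmatrix}$$

are within distance $c\beta$ of each other. If $c\beta\le\gamma/2$, it follows that

$$\operatorname{spec}(FF^*)\subseteq[0,c^2\beta^2]\cup[\gamma^2/4,3/2].$$

Then $\|F^*R^n\|\le c\beta+c(1-\gamma^2/4)^n$. If $c\beta>\gamma/2$, we use (5.2) alone. In both cases,

$$\sum_{n<k}\|F^*R^n\|\le c\big(1+\min\{\beta k,\sqrt k\}\big).\tag{5.3}$$

Now consider the recursion on $V\times Y$

$$PAv_{k+1}+D^*m_{k+1}=a_k,\qquad Dv_{k+1}-\rho(m_{k+1}-m_k)=b_k,\tag{5.4}$$

with $v_0=0$ and $m_0=0$. Put $g_k=\|a_k\|+\|b_k\|$. Elimination gives

$$m_{k+1}=Rm_k+O(g_k),\qquad v_{k+1}=-\rho^{1/2}M^{-1/2}F^*m_k+O(g_k).$$

Summing the first relation and using (5.3), we obtain

$$\|m_k\|\le ck\max_{j<k}g_j,\qquad \|v_k\|\le c\big(1+\min\{\beta k,\sqrt k\}\big)\max_{j<k}g_j.\tag{5.5}$$

**Part 3: The nonlinear terms.** The undiscretized step is the equation $\Phi(z,z^+)=0$, where

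$$\Phi(z,z^+)=\begin{pmatrix}\mathcal L'(x,\lambda^+)+\mathcal L''(z)(x^+-x)\\ G(x)+G'(x)(x^+-x)-\rho(\lambda^+-\lambda)\end{pmatrix}.$$

The discrete step applies $P$ to the first component. Write

$$\Phi(z,z^+)=\begin{pmatrix}A(x^+-x_*)+B^*(\lambda^+-\lambda_\infty)\\ B(x^+-x_*)-\rho(\lambda^+-\lambda)\end{pmatrix}+\Psi(z,z^+).$$

The components of $\Psi$ are

$$\big[\mathcal L'(x,\lambda^+)-A(x-x_*)-B^*(\lambda^+-\lambda_\infty)\big]+\big[\mathcal L''(z)-A\big](x^+-x),$$

$$\big[G(x)-B(x-x_*)\big]+\big[G'(x)-B\big](x^+-x).$$

By (A1), $\Psi$ has Lipschitz constant $O(s)$ on the set where $z$ and $z^+$ lie within a small distance $s$ of $z_\infty$.

Set $v_k=x_k^V-Px_k$, $m_k=\lambda_k^V-\lambda_k$ and $E_k=\|v_k\|+\|m_k\|+\eta$, so that $\|z_k^V-z_k\|\le E_k$. Suppose that $E_k$ is small. By (3.5) on $(X,Y)$, the projected map $\Phi(z_k^V,\cdot)$ is an affine isomorphism of $V\times Y$, and the inverse of its linear part is uniformly bounded. Its value at $(Px_{k+1},\lambda_{k+1})$ is $O(E_k)$. Hence $z_{k+1}^V$ exists, and $E_{k+1}\le cE_k$.

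Subtracting the two step equations, we see that $(v_k,m_k)$ solves (5.4) with

$$g_k\le c_1\eta+c_1(\delta2^{-k}+E_k)E_k.$$

We claim that $g_k\le2c_1\eta$ for $k\le\eta^{-1/3}$. If this holds for all smaller indices, (5.5) gives $E_k\le c_2(k+1)\eta\le2c_2\eta^{2/3}$. So $E_k$ is small, and

$$(\delta2^{-k}+E_k)E_k\le c_2\delta\eta+4c_2^2\eta^{4/3}\le\eta$$

for small $\delta$. This proves the claim. Estimate (5.1) now follows from (5.5) and Part 1. ∎

The loss in Theorem 5.1 is unavoidable, even for a strongly convex quadratic objective. Let $B$ have closed range, with infinite-dimensional kernel and range. Fix a unit vector $x_*\in N$, and consider

$$\min\ \tfrac12\|Bx\|^2+\tfrac12\|P_N(x-x_*)\|^2\quad\text{s.t.}\quad Bx=0.\tag{5.6}$$

This problem satisfies (A1)–(A3) with $\lambda_*=0$.

**Theorem 5.2.** *Fix $\lambda_0\in\mathcal R(B)\setminus\{0\}$ and a compact set $\mathcal C\subset X$. In each statement below, and for all sufficiently small $\eta>0$, there is a finite-dimensional $V$ with $\sup_{x\in\mathcal C}\operatorname{dist}(x,V)=O(\eta)$ on which the stated bound holds. The bounds apply to the iteration (3.1) for (5.6), with any $x_0\in V$ and any positive parameters $\rho_0,\rho_1,\dots$*

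- **(L1)** *Given $b\in[\eta,1]$, one can have $\beta(V)=O(b)$ and $\|x_k-x_*\|\ge c\,\eta\,\omega(b,\eta)$ for all $k\ge1$.*
- **(L2)** *Given $\Gamma\ge1$, there is $\kappa>0$, independent of $\eta$, such that $\|x_k-x_*\|\ge\Gamma\eta\sqrt{\log(1/\eta)}$ for $1\le k\le\kappa\log(1/\eta)$.*
- **(L3)** *Given $\sigma>0$, every run with $\rho_j\le\sigma r(z_j)$ satisfies $\|x_k-x_*\|\ge c\,\eta^{4/5}$ for all $k\ge1$.*

The set $\mathcal C$ may contain $x_*$ and the undiscretized iterates. Thus (L1) matches Theorem 5.1, and (L2) shows that its step count is of optimal order.

*Proof.*

**Part 1: The trial spaces.** Equip $X$ with the equivalent inner product $(Bu,Bv)+(P_Nu,P_Nv)$. This leaves $P_N$ and, for given parameters, the iterates unchanged. Distances and $\beta(V)$ change by bounded factors. We now have $f(x)=\frac12\|x-x_*\|^2$, and $B$ maps $N^\perp$ isometrically onto $\mathcal R(B)$. Identifying these two spaces, we can write the iteration as

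$$x_{k+1}=P(x_*-\lambda_{k+1}),\qquad (I-P_N)x_{k+1}=\rho_k(\lambda_{k+1}-\lambda_k).\tag{5.7}$$

Choose a finite-dimensional, $P_N$-invariant space $U$ that contains $x_*$ and $\lambda_0$ and approximates $\mathcal C$ to within $\eta$. Choose unit vectors $n\in N$ and $w\in N^\perp$ orthogonal to $U$. For $s\in[\eta,\frac12]$, define

$$\nu=\eta x_*+\sqrt{s^2-\eta^2}\,n+\sqrt{1-s^2}\,w,\qquad V=\{x\in U\oplus\operatorname{span}\{n,w\}:x\perp\nu\}.$$

The vector $\nu$ has norm one. For $u\in U$, we have $\operatorname{dist}(u,V)=\eta|(u,x_*)|$, so $V$ approximates $\mathcal C$ to within $O(\eta)$. For $v\in V$, we have $\operatorname{dist}(P_Nv,V)=|(v,P_N\nu)|\le s\|v\|$, so $\beta(V)\le s$.

**Part 2: The iterates.** Put

$$p_k(t)=\prod_{j<k}\frac{\rho_j}{\rho_j+t},\qquad T_k=\sum_{j<k}\frac1{\rho_j}.$$

The construction gives

$$P\lambda_0=\lambda_0,\qquad (I-P_N)Px_*=-\eta\sqrt{1-s^2}\,w,\qquad (I-P_N)Pw=s^2w.$$

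Therefore (5.7) is solved by

$$\lambda_k=p_k(1)\lambda_0-\xi_kw,\qquad x_k-x_*=-\eta\nu-p_k(1)\lambda_0+\xi_kPw\quad(k\ge1),$$

where $\xi_k=\eta\sqrt{1-s^2}\,s^{-2}(1-p_k(s^2))$. The three terms of the error are orthogonal, and $\|Pw\|=s$. Since $1/p_k(s^2)\ge1+s^2T_k$, we obtain

$$\|x_k-x_*\|\ge\max\Big\{\eta,\ \ p_k(1)\|\lambda_0\|,\ \ \frac{\eta}{4s}\min\{1,s^2T_k\}\Big\}.\tag{5.8}$$

The inequality of arithmetic and geometric means gives

$$p_k(1)\ge(1+T_k/k)^{-k}\ge e^{-T_k}.\tag{5.9}$$

For $k\ge1$, the gradient part of the residual vanishes, and

$$r(z_k)=\|Bx_k\|\le p_k(1)\|\lambda_0\|+\eta.\tag{5.10}$$

**Part 3: The choice of $s$.** Let $\ell=\log(1/\eta)$.

For (L1), take $s=\min\{b,\ell^{-1/2}\}$. If $T_k<\ell/2$, the error is at least $\|\lambda_0\|\sqrt\eta$ by (5.8) and (5.9). This exceeds $\eta\,\omega(b,\eta)$ for small $\eta$. If $T_k\ge\ell/2$, the error is at least $\eta\max\{1,s\ell/8\}$, and $s\ell=\omega(b,\eta)-1$.

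For (L2), it suffices to argue in the new norm, after enlarging $\Gamma$. Take $s^{-2}=16\Gamma^2\ell$. If $T_k\ge s^{-2}$, the error is at least $\Gamma\eta\sqrt\ell$. Otherwise, (5.9) gives

$$p_k(1)\ge(1+16\Gamma^2/\kappa)^{-\kappa\ell}\qquad(k\le\kappa\ell),$$

because $(1+T/k)^k$ increases with $k$. For small $\kappa$, the right-hand side is at least $\sqrt\eta$, and (5.8) gives the claim.

For (L3), take $s=\eta^{1/5}$. If $T_k\ge s^{-2}$, the error is at least $\eta^{4/5}/4$. Otherwise $\rho_{k-1}>s^2$, and hence $p_k(1)\ge\frac12s^2p_{k-1}(1)$. For $k\ge2$, the condition $\rho_{k-1}\le\sigma r(z_{k-1})$ and (5.10) give $p_{k-1}(1)\ge cs^2$. For $k=1$, we have $p_0(1)=1$. In both cases, $p_k(1)\ge cs^4=c\eta^{4/5}$. ∎

Combining the results identifies the constraints for which the choice of trial space is harmless.

**Corollary 5.3.** *Let $B\colon X\to Y$ be bounded with closed range, and fix $\sigma>0$. The following are equivalent.*

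1. *The kernel or the range of $B$ is finite-dimensional.*
2. *For every problem satisfying (A1)–(A3) with $G'(x_*)=B$, there are a compact set $\mathcal C\subset X$ and $\delta,C>0$ with the following property. Whenever $\eta:=\sup_{x\in\mathcal C}\operatorname{dist}(x,V)\le\delta$ and $z_0\in V\times Y$ is within $\delta$ of $z_*$, the output of Algorithm 1 (or the limit of $x_k$, if it does not stop) is within $C\eta$ of $x_*$.*

*Proof.* If the first statement holds, let $\mathcal C$ consist of $x_*$ and the closed unit ball of whichever of $N$ and $N^\perp$ is finite-dimensional. By Lemma 2.3, $(V,Y)$ is a $2\eta$-discretization, and (T2) applies.

If it fails, use (L1) with $b=1$, a small $\lambda_0$ and $x_0=Px_*$. The initial residual is nonzero, and every subsequent iterate has error at least $c\eta\sqrt{\log(1/\eta)}$. ∎

The lower bounds concern the iteration (3.1) with $W=Y$. They do not exclude better results from other methods on the same trial spaces.

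## 6. A simple example

We take the model problem of [7, Section 6] in weak form on $\Omega=(0,\pi)^2$:

$$\min\ \tfrac12\|u-u_d\|_{L^2}^2+\tfrac a2|q-q_d|^2\quad\text{s.t.}\quad-\Delta u+qu=0,\quad u\in H_0^1(\Omega),\ q\in\mathbb R,$$

with $a>0$. Let $Y=H_0^1(\Omega)$ with the Dirichlet inner product, and let $X=Y\times\mathbb R$. With $\mathcal T=(-\Delta)^{-1}$, the constraint is $G(u,q)=u+q\mathcal Tu=0$.

The eigenvalue $5$ of $-\Delta$ has the eigenspace $E$ with $L^2$-orthonormal basis

$$\phi_1=\tfrac2\pi\sin y_1\sin2y_2,\qquad \phi_2=\tfrac2\pi\sin2y_1\sin y_2.$$

Suppose that the $L^2$-projection of $u_d$ onto $E$ is $u_*=\phi_1+\phi_2$, and set $x_*=(u_*,-5)$. For $u_d=u_*$ and $q_d=-5$, this point is the unique global minimizer.

The derivative $B(v,p)=(I-5\mathcal T)v+pu_*/5$ is Fredholm. Its kernel is $N=E\times\{0\}$, and its range has codimension one. The derivative of the objective vanishes on $N$, so a multiplier $\lambda_*$ exists. It satisfies $\lambda_*=\mathcal T(5\lambda_*+u_d-u_*)\in H^2(\Omega)$. On $N$, the Hessian of the Lagrangian is $\|v\|_{L^2}^2=\frac15\|\nabla v\|_{L^2}^2$. Hence (A1)–(A3) hold.

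Let $S_h\subset Y$ be the space of bilinear elements on the uniform grid with widths $h=\pi/n$ and $h/2$. Set $V=S_h\times\mathbb R$ and $W=S_h$. The equation $\Pi G(u,q)=0$ is then the usual finite element eigenvalue problem.

**Proposition 6.1.** *For small $h$, every discrete feasible point with $|q+5|<1$ satisfies $\|u-u_*\|_{L^2}\ge1$. Nevertheless, Algorithm 1, started in a neighborhood of $z_*$ that is independent of $h$, stops after at most $\log_2\log(1/h)+c$ steps. Its output satisfies*

$$\|u-u_*\|_{H^1}+|q+5|\le ch.$$

*Proof.* The one-dimensional discrete eigenfunctions are the interpolants of $\sin jy$. For mesh width $h$, their eigenvalues are

$$\frac6{h^2}\,\frac{1-\cos jh}{2+\cos jh}=j^2+\frac{j^4h^2}{12}+O(h^4),$$

and they are at least $j^2$. By separation of variables, the only discrete eigenvalues in $(4,6)$ are

$$\theta_1=5+\tfrac{5}{12}h^2+O(h^4),\qquad \theta_2=5+\tfrac{65}{48}h^2+O(h^4).$$

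Both are simple. Their $Y$-normalized eigenfunctions $e_1,e_2$ are multiples of the interpolants of $\phi_1,\phi_2$. By reflection symmetry, $e_1\perp\phi_2$ and $e_2\perp\phi_1$ in $L^2$. A feasible $u$ is a multiple of $e_1$ or of $e_2$, which proves the first claim.

For $(v,p)\in V$, we have $(I-\Pi)B(v,p)=(I-\Pi)\mathcal T(pu_*-5v)$. By $H^2$-regularity, this is $O(h)\|(v,p)\|$, so (D1) holds for small $h$. Lemma 2.3 and the interpolation estimate give (D2) with $\varepsilon=ch$. Theorem 4.1 therefore yields the error bound.

It remains to count the steps. We have

$$(\Pi G(u,q),e_i)=(1+q/\theta_i)(u,e_i).$$

Within distance $O(h)$ of $x_*$, both $|(u,e_i)|$ are bounded below. In this region, $r\ge c|\theta_1-\theta_2|\ge ch^2$. By (T3), after $\log_2\log(1/h)+O(1)$ steps the iterates are in this region and $r_k=O(h)$. By (4.1), each further step that does not stop the algorithm multiplies the residual by $O(\sqrt h)$. For small $h$, at most two such steps are possible. ∎

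## 7. Incompressible flow

An example with infinite-dimensional kernel and range is the Stokes problem. Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded smooth domain. Take $X=H_0^1(\Omega)^n$ with the Dirichlet inner product, $Y=L_0^2(\Omega)$, and

$$f(u)=\tfrac12\|\nabla u\|_{L^2}^2-(g,u)_{L^2},\qquad G(u)=Bu=-\operatorname{div}u.$$

With $W=Y$ and constant $\rho$, the iteration (3.1) is the iterated penalty method.

**Proposition 7.1.** *Let $m\ge1$ be an integer and $g\in H^{m-1}(\Omega)^n$. Let $V_h\subset X$ be any closed subspaces with*

$$\operatorname{dist}(v,V_h)\le ch^m\|v\|_{H^{m+1}}\qquad\text{for all }v\in X\cap H^{m+1}(\Omega)^n.$$

*For sufficiently small $\rho$, independent of $h$, and $z_0=0$, the iterate with $k=\lceil m\log_2(1/h)\rceil$ satisfies, for small $h$,*

$$\|u_k^{V_h}-u_*\|_{H^1}\le c\,h^m\sqrt{\log(1/h)}.$$

*Proof.* We use the regularity theorem for the Stokes system [18, Chapter I, §2]. It states that the solution with force $g$, divergence $\chi$ and zero boundary values satisfies

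$$\|u\|_{H^{m+1}}+\|p\|_{H^m}\le c(\|g\|_{H^{m-1}}+\|\chi\|_{H^m}).$$

Hence $u_*\in H^{m+1}$, $\lambda_*\in H^m$, and $\Sigma=(BB^*)^{-1}$ is bounded on $H^m\cap Y$. For $k\ge1$, the undiscretized iterates satisfy

$$\lambda_k-\lambda_*=\rho\Sigma(I+\rho\Sigma)^{-1}(\lambda_{k-1}-\lambda_*),\qquad u_k-u_*=-B^*(\lambda_k-\lambda_*).$$

For small $\rho$, a Neumann series shows that the first map contracts by a factor $\frac12$ in $H^m$. Regularity for the Laplacian then gives $\|u_k-u_*\|_{H^{m+1}}\le c2^{-k}$. We may thus take $\eta=ch^m$ in Theorem 5.1. Its smallness condition on $z_0-z_*$ is not needed here, since $\Psi=0$ and the convergence of $(z_k)$ has just been shown. ∎

The spaces $V_h$ need not contain a single nonzero divergence-free function. If they contain none, iterating to convergence gives $u=0$, whereas the iterate in Proposition 7.1 is optimal up to the factor $\sqrt{\log(1/h)}$.
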